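\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\SDD}{\mathrm{SDD}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Schur complements of locally defined matrix classes\\ and a characterization of diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many extensions of strict diagonal dominance, such as the $\SDD_1$ condition, test each index using only the entries within a bounded distance of it in the graph of the matrix. We consider all open classes of nonsingular matrices that contain the identity matrices and are defined by such a test, independent of the order and of the numbering of the indices. We prove that if the class is closed under Schur complements, then the members that can be joined to the identity within the class are either all strictly row dominant or all strictly column dominant. For connected or monotone classes this covers every member. The conclusion persists for tests of radius $o(n)$ on matrices of order at most $n$, and this rate is best possible. For block matrices it holds with block dominance in a suitable vector norm. We also prove versions for tests that compare boundedly many neighbourhoods, as Brauer's does, and for tests of positive definiteness that are preserved when the diagonal increases.
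\end{abstract}

\section{Introduction}\label{sec1}

Let $A=(a_{ij})\in\mathbb C^{n\times n}$, and let $\alpha$ be a nonempty proper set of indices with complement $\overline\alpha$. When the principal submatrix $A(\alpha)$ is nonsingular, its Schur complement in $A$ is
\[
A/\alpha=A(\overline\alpha)-A(\overline\alpha,\alpha)A(\alpha)^{-1}A(\alpha,\overline\alpha).
\]
The closure problem for a class of matrices asks whether $A/\alpha$ belongs to the class whenever $A$ does. It arises in Gaussian elimination, in eigenvalue localization, and in bounds for inverses, determinants and errors of linear complementarity problems \cite{Zhang,LiuZhang,HLZ}. In each of these applications, a question about $A$ is reduced to questions about $A(\alpha)$ and $A/\alpha$, and closure allows the reduction to be repeated.

Write $R_i(A)=\sum_{j\ne i}|a_{ij}|$. The class $\SDD$ of matrices with $|a_{ii}|>R_i(A)$ for all $i$ is closed \cite{CM}, and so is the class $\SDD^T$ of their transposes. Larger classes have been examined one at a time. Closure holds for strictly doubly diagonally dominant matrices \cite{LT}, for $\Sigma$-SDD matrices \cite{CKKS} and for $H$-matrices \cite{LiuHuang}. It fails for $\gamma$-diagonally dominant matrices \cite{LLHK}, and for Dashnic--Zusmanovich type matrices it has been obtained under additional conditions \cite{LHZ}.

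Pe\~na \cite{Pena} introduced the $\SDD_1$ matrices, which can be defined by
\begin{equation}\label{sdd1}
|a_{ii}|>\sum_{j\neq i}|a_{ij}|\min\Big\{1,\frac{R_j(A)}{|a_{jj}|}\Big\}\qquad\text{for all } i,
\end{equation}
and showed that they are not closed. Hu, Liu and Zeng \cite{HLZ} proved that $A/\alpha$ is nevertheless $\SDD_1$ when $\alpha$ consists of strictly dominant rows, and is $\SDD$ when $\alpha$ contains all such rows.

Condition \eqref{sdd1} is \emph{local}: the test at $i$ reads only row $i$ and the rows of the neighbours of $i$. The test for $\gamma$-diagonal dominance with a fixed $\gamma$ is local too. In contrast, the three closed extensions of $\SDD$ listed above all couple indices that are far apart in the graph of $A$. This suggests a question about all possible tests at once. \emph{Can a local test go beyond diagonal dominance and still survive every Schur complement?}

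In this paper we develop an amplification method which shows that, for open classes that are connected or monotone, the answer is no. By a \emph{criterion} we mean an open class $\cC$ of nonsingular matrices that contains the identity matrices and is invariant under renumbering the indices. We write $\cC^0$ for the members that can be joined to the identity by a path in $\cC$. The test defining $\cC$ need not be given by a formula, and it may use columns and signs. Our results are the following.

\begin{itemize}
\item If a local criterion $\cC$ is closed under Schur complements, then
\[
\cC^0\subseteq \SDD\qquad\text{or}\qquad \cC^0\subseteq \SDD^T .
\]
If $\cC$ is connected or monotone, then $\cC^0$ may be replaced by $\cC$. In that case $\cC\supseteq\SDD$ forces $\cC=\SDD$.

\item If a criterion is closed under Schur complements and satisfies neither inclusion, then any one test that decides it for all orders up to $n$ has radius at least
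\[
\frac{n-c}{2c},
\]
where $c$ depends only on the criterion. One can take $c=4$ if the criterion contains $\SDD_1$.

\item The dichotomy for $\cC^0$ and the linear lower bound hold for matrices with $d\times d$ blocks, with dominance measured in a vector norm $\nu$ constructed from the class. Over $\mathbb C$, the maximal connected local criteria closed under Schur complements are exactly the resulting classes $\SDD_\nu$ and $\SDD_\nu^T$.

\item Suppose that a monotone criterion is closed under Schur complements and that its test compares $p$ neighbourhoods of bounded radius at a time. If it accepts the direct sum of $p$ copies of $A$, then $A\in\SDD\cup\SDD^T$.

\item Within the Hermitian matrices, let $\cC$ be a local criterion for positive definiteness that is closed under Schur complements and under increasing the diagonal. Then $\cC^0\subseteq\SDD$.
\end{itemize}

Hoffman and Varga \cite{HV} studied which entries the radii in a Ger\v sgorin-type theorem may depend on. Kosti\'c \cite{Kostic} treated dominance-type classes axiomatically, with assumptions close to our openness and monotonicity. Our notion of locality is that of locally checkable properties of graphs \cite{NS}. The norm $\nu$ is constructed in the way that Rota and Strang \cite{RS} construct a norm from a bounded semigroup. We do not know of an earlier result on the closure problem for local tests in general.

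Section \ref{sec2} contains the definitions and some elementary lemmas. Section \ref{sec3} develops the amplification method. In Section \ref{sec4} we prove the main theorem and give examples. Section \ref{sec5} treats criteria of Brauer type, and Section \ref{sec6} treats positive definite matrices.

\section{Preliminaries}\label{sec2}

Fix $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $d\geq1$. A \emph{matrix on} a finite set $V$ is an array $A=(a_{ij})_{i,j\in V}$ with entries $a_{ij}\in\mathbb F^{d\times d}$, and $|V|$ is its \emph{order}. Ordinary matrices are the case $d=1$. Nonsingularity and transposition refer to the underlying scalar matrix. The letter $I$ denotes an identity matrix of any size, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|A\|_{\max}$ is the largest modulus of a scalar entry. Neighbourhoods of sets of matrices are taken in $\|\cdot\|_{\max}$. We write $A/\rho$ for $A/\{\rho\}$. Every \emph{class} of matrices is assumed to be invariant under relabelling the indices.

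\begin{definition}
A \emph{criterion} is a class $\cC$ of nonsingular matrices that contains all identity matrices and whose members on each index set form an open set. It is \emph{Schur-closed} if $A/\rho\in\cC$ whenever $A\in\cC$ has order at least $2$ and $a_{\rho\rho}$ is nonsingular. We denote by $\cC^0$ the class of matrices joined to an identity matrix by a continuous path in $\cC$, and call $\cC$ \emph{connected} if $\cC=\cC^0$.
\end{definition}

Two distinct indices $i,j$ are adjacent in the graph of $A$ if $a_{ij}\neq0$ or $a_{ji}\ne0$. We write $\dist$ for the distance in this graph. It is $\infty$ when there is no path.

\begin{definition}
The \emph{$k$-view} of $A$ at a tuple $(i_1,\dots,i_p)$ of indices, not necessarily distinct, is the principal submatrix on the indices within distance $k$ of some $i_s$, with $i_1,\dots,i_p$ marked. Views are taken up to relabelling. A class $\cC$ is \emph{$p$-point local of radius $k$} if there is a set $\mathcal V$ of views such that
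\begin{equation}\label{local}
A\in\cC\iff\text{the $k$-view of $A$ at every $p$-tuple belongs to }\mathcal V .
\end{equation}
It is \emph{local} if this holds for $p=1$ and some $k$. We let $\rad_\cC(n)$ be the least $k$ for which some set $\mathcal V$ satisfies \eqref{local} with $p=1$ for all matrices of order at most $n$. If there is no such $k$, we put $\rad_\cC(n)=\infty$.
\end{definition}

\begin{definition}
Let $d=1$, and let $\langle A\rangle$ be the comparison matrix, with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A class $\cC$ is \emph{monotone} if $B\in\cC$ whenever $\langle B\rangle\geq\lambda\langle A\rangle$ entrywise for some $A\in\cC$ and $\lambda>0$.
\end{definition}

\begin{example}\label{ex:local}
Let $d=1$. For a matrix with nonzero diagonal entries, put
\[
y_i^{(0)}=1,\qquad y_i^{(s+1)}=\min\Big\{1,\sum_{j\ne i}\frac{|a_{ij}|}{|a_{ii}|}\,y_j^{(s)}\Big\}.
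\]
Let $\mathcal S_s$ consist of those matrices for which $y_i^{(s+1)}<1$ for all $i$. Then $\mathcal S_0=\SDD$ and $\mathcal S_1=\SDD_1$. A null vector $\xi$ with $\max_i|\xi_i|=1$ would satisfy $|\xi_i|\le y_i^{(s)}$ for all $i$ and $s$, so these matrices are nonsingular. Thus $\mathcal S_s$ is a monotone local criterion of radius $s+1$. For fixed $0<\gamma<1$, each of Ostrowski's conditions (see \cite{Varga})
\[
|a_{ii}|>R_i(A)^\gamma R_i(A^T)^{1-\gamma},\qquad |a_{ii}|>\gamma R_i(A)+(1-\gamma)R_i(A^T)
\]
defines a monotone local criterion of radius $1$.
\end{example}

The next definition is a variant of the block dominance of Feingold and Varga \cite{FV}.

\begin{definition}
Let $\nu$ be a norm on the row vectors $\mathbb F^{1\times d}$. We write $A\in\SDD_\nu$ if
\[
\sum_{j\ne i}\nu(ya_{ij})<\nu(ya_{ii})\qquad\text{for all $i$ and all }y\neq0,
\]
and $A\in\SDD_\nu^T$ if $A^T\in\SDD_\nu$. For $d=1$ these classes are $\SDD$ and $\SDD^T$.
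\end{definition}

\begin{lem}\label{lem:sdd}
$\SDD_\nu$ and $\SDD_\nu^T$ are Schur-closed local criteria. They are connected if $\mathbb F=\mathbb C$.
\end{lem}

\begin{proof}
It suffices to treat $\SDD_\nu$. It has radius $1$, it is open because the unit sphere is compact, and its members have nonsingular diagonal entries. Let $A\in\SDD_\nu$, $A/\rho=(a'_{ij})$, $i\ne\rho$ and $y\neq0$. Put $y'=ya_{i\rho}a_{\rho\rho}^{-1}$. Using row $\rho$ and then row $i$, we get
\[
\sum_{j\neq i,\rho}\nu(ya'_{ij})\le\sum_{j\ne i,\rho}\nu(ya_{ij})+\nu(y'a_{\rho\rho})-\nu(y'a_{\rho i})
<\nu(ya_{ii})-\nu(y'a_{\rho i})\le\nu(ya'_{ii}).
\]
Hence the class is Schur-closed, and nonsingularity follows by induction from $\det A=\det a_{\rho\rho}\det(A/\rho)$. Over $\mathbb C$, we reach $I$ by shrinking the off-diagonal part to zero and then using the connectedness of $GL_d(\mathbb C)$.
\end{proof}

\begin{lem}\label{lem:sums}
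If $\cC$ is $p$-point local, then $A_1\oplus\dots\oplus A_s\in\cC$ if and only if every direct sum of at most $p$ of these summands belongs to $\cC$. If $\rad_\cC(N)<\infty$, then every direct sum of members of $\cC$ with total order at most $N$ belongs to $\cC$.
\end{lem}

\begin{proof}
The view of a direct sum at a tuple is the view of the sum of those summands that the tuple meets.
\end{proof}

We will often use the following fact. For index sets $X$ and $W$, changing entries in $W\times W$ does not change $\dist(X,W)$, because a shortest path from $X$ to $W$ has only one vertex in $W$.

\begin{lem}\label{lem:views}
Let $Z_0,Z_1$ be matrices on $V$ that differ only in $W\times W$, and let $X\subseteq V$ satisfy $\dist(X,W)\geq p(2k+1)$. Then every $k$-view of $Z_1$ at a $p$-tuple is a $k$-view of $Z_0\oplus Z_1(V\setminus X)$ at a $p$-tuple.
\end{lem}

\begin{proof}
Let $\beta$ be the union of the balls of radius $k$ around the marked indices in the graph of $Z_1$. Each connected component of the graph of $Z_1(\beta)$ is a union of at most $p$ of these balls. Its diameter is therefore at most $2kp+p-1$, so it cannot meet both $X$ and $W$. Let $\beta'$ be the union of the components that meet $X$, and let $\beta''=\beta\setminus\beta'$. Then $Z_1(\beta)=Z_1(\beta')\oplus Z_1(\beta'')$.

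Since $\beta'$ avoids $W$, the rows and columns indexed by $\beta'$ are the same in $Z_0$ and $Z_1$. Hence the balls that make up $\beta'$ are also balls of $Z_0$, and $Z_1(\beta')=Z_0(\beta')$. The balls that make up $\beta''$ avoid $X$, so they are also balls of $Z_1(V\setminus X)$.
\end{proof}

\begin{lem}\label{lem:mono}
Let $d=1$, and let $\cC$ be a monotone class containing the direct sum of $p$ copies of $A$. For small $\lambda>0$, the path $A_t=(1-t)I+t\lambda\langle A\rangle$ satisfies $A_{t_1}\oplus\dots\oplus A_{t_p}\in\cC$ for all $t_1,\dots,t_p\in[0,1]$.
\end{lem}

\begin{proof}
If $\lambda|a_{ii}|\le1$ for all $i$, then $\langle A_t\rangle=A_t\geq\lambda\langle A\rangle$.
\end{proof}

\section{Amplification method for Schur complements}\label{sec3}

Openness allows us to attach a new index to a matrix by a sufficiently small entry. How small it must be depends on how close the matrix is to the boundary of the class. We shall use non-dominant pivots to enlarge such an entry to a size that depends only on part of the matrix. We begin by describing the pivots.

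\begin{definition}\label{def:amp}
A \emph{pivot path} is a continuous path $B_t$, $0\le t\le1$, of matrices of order at least $2$ with $B_0=I$, together with an index $\rho$ such that the $(\rho,\rho)$ entry of every $B_t$ is nonsingular. If $B_1=(b_{ij})$, its \emph{multipliers} are
\[
T_l=-b_{\rho\rho}^{-1}b_{\rho l},\qquad l\neq\rho .
\]
A \emph{fan} is a list $(F_1,\dots,F_m)$ of $d\times d$ matrices obtained from the list $(I)$ by finitely many substitutions. Each substitution replaces one term $F$ by all the terms $FT_l$, where the $T_l$ are the multipliers of some pivot path.

Let $\theta>0$. A \emph{row $\theta$-amplifier of length $m$} consists of a fan $(F_1,\dots,F_m)$, the substitutions that produce it, and a unit row vector $x$ with
\begin{equation}\label{gain}
\theta\sum_{l=1}^m\|xF_l\|\geq2 .
\end{equation}
Its \emph{parts} are the matrices $B_t$ and $B_t/\rho$ from the pivot paths used, the identity of order $1$, and the matrices
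\begin{equation}\label{theta}
\begin{pmatrix}I&\Theta\\ \Theta'&I\end{pmatrix}\quad\text{of order $2$ with }\|\Theta\|,\|\Theta'\|\le\theta .
\end{equation}
A \emph{column $\theta$-amplifier} is obtained by transposing all the data of a row $\theta$-amplifier.
\end{definition}

The parts of an amplifier have bounded order, and form a compact set in each order.

\begin{example}\label{ex:G}
Let $d=1$ and
\[
G_w=\begin{pmatrix}1&w\\0&1\end{pmatrix}.
\]
For $w>1$, the path $G_{tw}$ with $\rho=1$ has the single multiplier $-w$. After $s$ substitutions the fan is $((-w)^s)$. This gives a row $\theta$-amplifier of length $1$ as soon as $\theta w^s\ge2$. Since $G_w^T$ is a relabelling of $G_w$, the same matrices give a column $\theta$-amplifier of length $1$.
\end{example}

The first lemma shows that dominance is the only obstruction to the existence of an amplifier.

\begin{lem}\label{lem:norm}
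Let $\cT$ be an open class of nonsingular matrices and let $\theta>0$. Suppose that no row $\theta$-amplifier can be built from pivot paths in $\cT$. Then there is a norm $\nu$ such that every matrix joined to an identity matrix by a path in $\cT$ belongs to $\SDD_\nu$.
\end{lem}

\begin{proof}
Put $\nu(x)=\sup\sum_l\|xF_l\|$, where the supremum is over all fans built from pivot paths in $\cT$. Then $\|x\|\le\nu(x)\le2\|x\|/\theta$, and $\nu$ is a supremum of seminorms. So $\nu$ is a norm.

Take a pivot path in $\cT$ with endpoint $(b_{ij})$ and multipliers $T_l$, and choose one fan for each $l$. Multiplying the $l$-th fan on the left by $T_l$ and concatenating gives a fan. Hence $\sum_l\nu(xT_l)\le\nu(x)$. With $x=yb_{\rho\rho}$, this becomes
\begin{equation}\label{weak}
\sum_{l\neq\rho}\nu(yb_{\rho l})\le\nu(yb_{\rho\rho})\qquad\text{for all }y .
\end{equation}

Suppose that a path in $\cT$ starting at $I$ leaves the open set $\SDD_\nu$, and let $A$ be its first point outside. By continuity, $\sum_{j\ne i}\nu(ya_{ij})\le\nu(ya_{ii})$ for all $i$ and $y$. If $ya_{ii}=0$ for some $y\neq0$, then $ya_{ij}=0$ for all $j$, and $A$ is singular. So all diagonal entries of $A$ are nonsingular, and for some $\rho$ and $y$ we have
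\[
\sum_{l\neq\rho}\nu(ya_{\rho l})=\nu(ya_{\rho\rho})>0 .
\]
Stop the path at $A$, and continue it by multiplying the off-diagonal part of $A$ by a factor that increases slightly above $1$. Since $\cT$ is open, this is a pivot path in $\cT$. Its endpoint violates \eqref{weak}.
\end{proof}

For the rest of this section we fix a row $\theta$-amplifier of length $m$ with unit row vector $x$, and a column $\theta$-amplifier of length $m'$ with unit column vector $x'$. Let $\cQ$ be the class of their parts, and put
\[
c=m+m'+2 .
\]
We also fix an integer $N$, a Schur-closed criterion $\cD$, and an open class $\cE$ that contains the empty matrix. We assume that
\begin{equation}\label{standing}
Z\oplus I\in\cD\quad\text{and}\quad Y\oplus Q\in\cE\qquad(Z\in\cD,\ Y\in\cE,\ Q\in\cQ)
\end{equation}
whenever the sum in question has order at most $N$. In Section \ref{sec4}, both $\cD$ and $\cE$ will be the criterion under study. They will differ in Section \ref{sec5}.

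\begin{definition}
For $j\geq0$ and $n\geq1$, let $L(j,n)$ be the following statement. Suppose that $|V|\le n$, that $X,W\subseteq V$, and that $Z_t$, $0\le t\le1$, is a continuous path of matrices on $V$ in which only entries in $W\times W$ vary. If
\[
\dist(X,W)\geq j,\qquad Z_0\in\cD,\qquad Z_t(V\setminus X)\in\cE\ \text{ for all }t,
\]
then $Z_1\in\cD$.
\end{definition}

Thus $L(j,n)$ says that we may ignore $X$ when we deform a matrix at distance at least $j$ from $X$. The sets $X$ and $W$ may overlap when $j=0$. Locality will give this property for large $j$. The next two lemmas lower $j$ by one.

For a matrix $Z$ on $V$, an index $h\in V$, a matrix $Q$ on a set $J$ of new indices and a block row $C=(C_l)_{l\in J}$, write
\[
Z[h;C;Q]=\begin{pmatrix}Z&E_hC\\0&Q\end{pmatrix},
\]
where the block column $E_h$ has $I$ in position $h$ and zeros elsewhere. In particular, for $u\in\mathbb F^{d\times1}$, the matrix $Z[h;ux;I]$ has one new index, attached to $h$ by the entry $ux$.

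\begin{lem}\label{lem:link}
Assume $L(j+1,n+m+1)$, where $n+m+1\le N$. Let $|V|\le n$, $X\subseteq V$ and $U=V\setminus X$, and let $\cK\subseteq\cE$ be a compact set of matrices on $U$. Then there is $\varepsilon>0$ with the following property. If $Z\in\cD$ is a matrix on $V$ with $Z(U)\in\cK$, and $\dist(X,h)\geq j$, then
\[
Z[h;ux;I]\in\cD\qquad\text{whenever }\|u\|\le\varepsilon .
\]
\end{lem}

\begin{proof}
We use three operations on a matrix $Z[h;C;Q]$, where $Q=(q_{il})$. None of them changes $Z$.
\begin{itemize}
\item[(a)] Add a new index to $J$, with diagonal entry $I$ and all its other entries zero.
\item[(b)] Move $Q$ along a continuous path, keeping $C$ fixed.
\item[(c)] Take the Schur complement at an index $\rho\in J$ with $q_{\rho\rho}$ nonsingular. This replaces $Q$ by $Q/\rho$ and $C_l$ by $C_l-C_\rho q_{\rho\rho}^{-1}q_{\rho l}$.
\end{itemize}

\emph{Step 1. A fixed sequence of these operations turns $Z[h;ux;I]$ into $Z[h;2ux;I]$.}

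We first follow the substitutions of the amplifier. Suppose that $Q=I$, that $C_\rho=uxF$, and that $F$ is to be substituted using the pivot path $B_t$. Identify $\rho$ with the pivot index of this path, and add its other indices by (a). Move $Q$ along $I\oplus B_t$ to $I\oplus B_1$, and apply (c) at $\rho$. The added indices now carry the entries $C_l=uxFT_l$, and $Q=I\oplus(B_1/\rho)$. Return $Q$ to the identity along $I\oplus(B_t/\rho)$. After all the substitutions we have $Q=I$ and
\[
C=(uy_1,\dots,uy_m),\qquad y_l=xF_l .
\]

Next we collect these entries. Put $\sigma=\sum_l\|y_l\|$ and
\[
\Theta_l=\frac{2\,y_l^*x}{\sigma\|y_l\|},
\]
with $\Theta_l=0$ if $y_l=0$. By \eqref{gain}, $\|\Theta_l\|\le2/\sigma\le\theta$. Add one more index, called $0$. For $l=1,\dots,m$ in turn, move $q_{l0}$ linearly from $0$ to $-\Theta_l$ and apply (c) at $l$. Each turn adds $uy_l\Theta_l$ to $C_0$ and ends with $Q=I$. Finally only the index $0$ remains in $J$, and $C_0=u\sum_ly_l\Theta_l=2ux$.

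\emph{Step 2. There is $\varepsilon>0$ such that, for all $Z$ and $h$ as in the statement and all $\|u\|\le\varepsilon$, every operation in Step 1 preserves membership in $\cD$.}

Throughout Step 1 we have $|J|\le m+1$. Operations (a) and (c) preserve $\cD$ by \eqref{standing} and Schur closure, so we only need to consider (b).

The matrices $Q$ that occur do not depend on $Z$, $h$ or $u$. They lie on finitely many compact paths, and each is a direct sum of parts. By \eqref{standing}, the matrices $Y\oplus Q$ with $Y\in\cK$ form finitely many compact subsets of the open class $\cE$. Moreover, $C$ always has the form $uy$, where $y$ belongs to a fixed finite set of row vectors. The principal submatrix of $Z[h;C;Q]$ on $U\cup J$ differs from $Z(U)\oplus Q$ by at most $\|u\|\,\|y\|$ in the norm $\|\cdot\|_{\max}$. So there is $\varepsilon>0$, independent of $Z$ and $h$, such that this submatrix belongs to $\cE$ at every moment, provided that $\|u\|\le\varepsilon$.

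Every path from $X$ to $J$ passes through $h$, so $\dist(X,J)\geq j+1$. Hence $L(j+1,n+m+1)$, with $W=J$, shows that each operation (b) preserves $\cD$.

\emph{Step 3.} Let $\|u\|\le\varepsilon$. Since $Z\oplus I\in\cD$ and $\cD$ is open, we have $Z[h;2^{-s}ux;I]\in\cD$ for some $s$. Applying Steps 1 and 2 a total of $s$ times gives $Z[h;ux;I]\in\cD$.
\end{proof}

\begin{remark}
The number $s$ depends on the whole of $Z$, and may be very large when $Z$ is near the boundary of $\cD$. Neither $\varepsilon$ nor the number of indices present at one time depends on $s$. The first fact drives the induction below, and the second gives the linear bound on the radius.
\end{remark}

\begin{lem}\label{lem:step}
If $j\geq0$ and $n+c\le N$, then $L(j+1,n+c)$ implies $L(j,n)$.
\end{lem}

\begin{proof}
Let $V,X,W$ and $Z_t$ satisfy the hypotheses of $L(j,n)$, and put $U=V\setminus X$. Choose $\delta>0$ so that the closed $\delta$-neighbourhood $\cK$ of the path $Z_t(U)$ lies in $\cE$. If $U=\emptyset$, then $\cK$ consists of the empty matrix. We first prove that there is $\eta>0$ with the following property.

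\begin{itemize}
\item[($*$)] Let $Z\in\cD$ be a matrix on $V$ with $Z(U)\in\cK$, and let $g,h$ be indices, possibly equal, at distance at least $j$ from $X$. Then changing one scalar entry of the $(g,h)$ block by at most $\eta$ gives a member of $\cD$.
\end{itemize}

By Lemma \ref{lem:link} there is $\varepsilon_1>0$ such that $Z'=Z[g;ux;I]\in\cD$ for $\|u\|\le\varepsilon_1$. Call the new index $z$. Let $\cK'$ be the closed $\varepsilon_1$-neighbourhood of $\{Y\oplus I:Y\in\cK\}$ among the matrices on $U\cup\{z\}$. After decreasing $\varepsilon_1$, we have $\cK'\subseteq\cE$. Also $Z'(U\cup\{z\})\in\cK'$.

The statements $L(j,n)$ are invariant under transposing both $\cD$ and $\cE$. So we may apply the transpose of Lemma \ref{lem:link}, with the column amplifier, to $\cK'$ and matrices of order at most $n+1$. It gives $\varepsilon_2>0$, independent of $Z,g,h,u$, for which the following matrix $Z''$ belongs to $\cD$ whenever $v\in\mathbb F^{1\times d}$ has $\|v\|\le\varepsilon_2$. On $V\cup\{z\}\cup\{z'\}$, it is the case $\Theta=0$ of
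\begin{equation}\label{bridge}
\begin{pmatrix}Z&E_gux&0\\0&I&\Theta\\x'vE_h^T&0&I\end{pmatrix}.
\end{equation}

Choose $0<\varepsilon\le\min\{\varepsilon_1,\varepsilon_2\}$ so that $\cE$ contains every matrix within $\varepsilon$ of a sum $Y\oplus Q$, with $Y\in\cK$ and $Q$ of the form \eqref{theta}. Let $\|u\|,\|v\|\le\varepsilon$, and move $\Theta$ in \eqref{bridge} linearly from $0$ to $\theta x^*(x')^*$. The submatrix on $U\cup\{z,z'\}$ stays in $\cE$, and $\dist(X,\{z,z'\})\geq j+1$. By $L(j+1,n+c)$ the resulting matrix belongs to $\cD$. Taking Schur complements at $z$ and then at $z'$ gives
\[
Z+E_g\,ux\,\Theta\,x'v\,E_h^T=Z+\theta E_g\,uv\,E_h^T\in\cD .
\]
Choosing $u$ and $v$ to be multiples of coordinate vectors proves ($*$) with $\eta=\theta\varepsilon^2$.

Now choose $0=t_0<\dots<t_r=1$ with $\|Z_{t_{s+1}}-Z_{t_s}\|_{\max}\le\min\{\delta,\eta\}$ for all $s$. Pass from $Z_{t_s}$ to $Z_{t_{s+1}}$ by changing one scalar entry at a time. Every intermediate matrix has its submatrix on $U$ in $\cK$. Only entries in $W\times W$ change, so $\dist(X,W)\ge j$ throughout. By ($*$), all these matrices belong to $\cD$. In particular $Z_1\in\cD$.
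\end{proof}

\begin{theorem}\label{thm:engine}
Under the assumptions fixed above, including \eqref{standing}, if $L(j,N)$ holds then $N\le jc$.
\end{theorem}

\begin{proof}
If $N\geq jc+1$, then $L(j,jc+1)$ holds, and $j$ applications of Lemma \ref{lem:step} give $L(0,1)$. Take $V=X=W=\{1\}$ and $Z_t=(1-t)I$. The submatrix on $V\setminus X$ is empty, so it belongs to $\cE$. Hence $0\in\cD$, although the members of $\cD$ are nonsingular.
\end{proof}

\section{The Schur-closed local criteria}\label{sec4}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cC$ be a Schur-closed criterion. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\cC^0\subseteq\SDD_\nu$ for some norm $\nu$;
\item[(ii)] $\cC^0\subseteq\SDD_\nu^T$ for some norm $\nu$;
\item[(iii)] there is a positive integer $c$ such that $\rad_\cC(n)\geq\dfrac{n-c}{2c}$ for all $n$.
\end{itemize}
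In particular, (i) or (ii) holds if $\cC$ is local, and more generally if $\liminf_{n}\rad_\cC(n)/n=0$.
\end{theorem}

\begin{proof}
By openness, we can choose $\theta>0$ so that $\cC$ contains the matrices \eqref{theta}. Suppose that (i) and (ii) fail. Lemma \ref{lem:norm}, applied to $\cC$ and to the class of its transposes, gives a row $\theta$-amplifier and a column $\theta$-amplifier. All their parts lie in $\cC$, because $\cC$ is Schur-closed. Let $m,m'$ be their lengths and $c=m+m'+2$.

Fix $N$ with $k=\rad_\cC(N)<\infty$. Take $\cD=\cC$, and let $\cE$ be $\cC$ together with the empty matrix. Then \eqref{standing} holds by Lemma \ref{lem:sums}.

Let $Z_t$ satisfy the hypotheses of $L(2k+1,N)$. By Lemma \ref{lem:views} with $p=1$, every $k$-view of $Z_1$ is a view of $Z_0$ or of $Z_1(V\setminus X)$. So it is a view of a member of $\cC$ of order at most $N$, and therefore $Z_1\in\cC$. Thus $L(2k+1,N)$ holds, and Theorem \ref{thm:engine} gives $N\le(2k+1)c$. This is (iii).
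\end{proof}

\begin{cor}\label{cor:scalar}
Let $d=1$, and let $\cC$ be a Schur-closed local criterion that is connected or monotone. Then $\cC\subseteq\SDD$ or $\cC\subseteq\SDD^T$. If in addition $\cC\supseteq\SDD$, then $\cC=\SDD$.
\end{cor}

\begin{proof}
The connected case is contained in Theorem \ref{thm:main}. In the monotone case, Lemma \ref{lem:mono} shows that for each $A\in\cC$, some positive multiple of $\langle A\rangle$ lies in $\cC^0$. This matrix has the same dominant rows and columns as $A$. The last assertion follows because $\SDD\not\subseteq\SDD^T$.
\end{proof}

\begin{cor}
Let $\mathbb F=\mathbb C$ and $d\geq1$. Among the connected Schur-closed local criteria, the maximal ones under inclusion are exactly the classes $\SDD_\nu$ and $\SDD_\nu^T$.
\end{cor}

\begin{proof}
By Lemma \ref{lem:sdd} and Theorem \ref{thm:main}, it suffices to show that none of these classes properly contains another. For any norms $\nu,\mu$, the matrix $\left(\begin{smallmatrix}2I&I\\0&I\end{smallmatrix}\right)$ lies in $\SDD_\nu$ but not in $\SDD_\mu^T$.

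Suppose that $\SDD_\nu\subseteq\SDD_\mu$. Scale $\mu$ so that $\mu\le\nu$, with equality at some $y\neq0$. Let $\nu^*,\mu^*$ be the dual norms on column vectors. The matrix $\left(\begin{smallmatrix}I&fy\\0&I\end{smallmatrix}\right)$ lies in $\SDD_\nu$ exactly when $\nu^*(f)\nu(y)<1$, and similarly for $\mu$. The inclusion therefore gives $\mu^*\le\nu^*$, that is, $\mu\geq\nu$. Hence $\mu=\nu$. The remaining cases follow by transposition.
\end{proof}

\begin{example}
The classes $\mathcal S_s$ with $s\geq1$ and the two Ostrowski classes of Example \ref{ex:local} all contain $G_w$ for $0\le w\le1$. Let $\cC$ be any Schur-closed criterion containing one of them. By openness, $\cC$ contains a path as in Example \ref{ex:G}. So we may take $m=m'=1$ in the proof of Theorem \ref{thm:main}, and obtain
\[
\rad_\cC(n)\geq\frac{n-4}{8}.
\]
In particular, no local criterion containing $\SDD_1$ is Schur-closed.

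The linear rate cannot be improved. The nonsingular $H$-matrices form a Schur-closed criterion containing $\SDD_1$. Membership is decided on each connected component of the graph, so radius $n-1$ suffices.
\end{example}

\begin{example}
Let $d=1$. The following monotone classes show that three of the hypotheses of Corollary \ref{cor:scalar} are needed.

(i) \emph{Closure at every pivot.} By \cite[Theorems 3.1 and 3.2]{HLZ}, the local criterion $\SDD_1$ is preserved by pivots on strictly dominant rows. It contains $G_2\notin\SDD\cup\SDD^T$.

(ii) \emph{Openness.} Consider the matrices each of whose connected components is either $\SDD$ or a nonsingular $H$-matrix of order $2$. This class is Schur-closed, has radius $2$ and contains $G_2$. It is not open.

(iii) \emph{One test for all orders.} Accept a matrix of order $n$ if its diagonal entries are nonzero and $|a_{ij}|<\sqrt{|a_{ii}a_{jj}|}/n$ for $i\ne j$. This class is open. It is Schur-closed because
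\[
\frac{1/n+1/n^2}{1-1/n^2}=\frac1{n-1},
\]
and so its members are nonsingular. It contains $\left(\begin{smallmatrix}1&2\\2&25\end{smallmatrix}\right)\notin\SDD\cup\SDD^T$. Its test reads only neighbouring entries, but it also uses $n$.
\end{example}

\begin{remark}
For a criterion that is neither connected nor monotone, Theorem \ref{thm:main} makes no claim about the members outside $\cC^0$. It also does not apply to classes that depend on the numbering of the indices, such as Nekrasov matrices.
\end{remark}

\section{The Schur-closed criteria of Brauer type}\label{sec5}

For $d=1$, the strictly doubly diagonally dominant matrices are those with nonzero diagonal entries that satisfy Brauer's condition
\[
|a_{ii}||a_{jj}|>R_i(A)R_j(A),\qquad i\neq j .
\]
They form a $2$-point local criterion, which is Schur-closed \cite{LT} and larger than $\SDD$. However, each member has at most one non-dominant row. The next theorem shows that a restriction of this nature is unavoidable for every $p$ and every radius.

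\begin{theorem}\label{thm:multi}
Let $\cC$ be a Schur-closed $p$-point local criterion. Let $A_t$, $0\le t\le1$, be a continuous path with $A_0=I$ such that
\[
A_{t_1}\oplus\dots\oplus A_{t_p}\in\cC\qquad\text{for all }t_1,\dots,t_p\in[0,1].
\]
Then $A_1\in\SDD_\nu\cup\SDD_\nu^T$ for some norm $\nu$.
\end{theorem}

\begin{proof}
Let $k$ be the radius of $\cC$. Call a family of matrices \emph{compatible} if all finite direct sums of its members, with repetitions allowed, lie in $\cC$. By Lemma \ref{lem:sums}, it suffices to check sums of $p$ members. Consequently, if a compatible family has bounded order and is compact in each order, then a small closed neighbourhood of it is compatible, since $\cC$ is open.

The path $A_t$ is compatible. It remains so when the identities of orders $1$ and $2$ are added, because $A_0=I$ and direct summands of members of $\cC$ lie in $\cC$. Choose $\theta>0$ so that the closed $\theta$-neighbourhood of this enlarged family is compatible. Let $\cT$ be the open $\theta$-neighbourhood of the path.

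Suppose that the conclusion fails. By Lemma \ref{lem:norm} and its transpose, there are row and column $\theta$-amplifiers built from paths in $\cT$. Their class of parts $\cQ$ is compatible. For the matrices $B_t$ and \eqref{theta} this follows from the choice of $\theta$, and the matrices $B_t/\rho$ can be included because $\cC$ is Schur-closed. Let $c$ be as in Section \ref{sec3}, and put
\[
j=p(2k+1),\qquad N=jc+1 .
\]
The direct sums of parts with total order at most $N$ form a compatible family that is compact in each order. Choose $\delta>0$ so that its closed $\delta$-neighbourhood $\mathcal R$ is compatible. Let $\cE$ be its open $\delta$-neighbourhood together with the empty matrix, and define
\[
\cD=\{Z:\ Z\oplus M\in\cC\text{ for every finite, possibly empty, direct sum $M$ of members of }\mathcal R\}.
\]
By Lemma \ref{lem:sums}, it suffices to use sums $M$ with at most $p$ summands. These form finitely many compact sets, so $\cD$ is open. Also, $\cD$ is contained in $\cC$, contains the identity matrices, and is Schur-closed. Both conditions in \eqref{standing} follow from the definitions of $\cD$ and $\cE$.

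We now verify $L(j,N)$. Let $Z_t$ satisfy its hypotheses, and let $M$ be a direct sum of members of $\mathcal R$. Apply Lemma \ref{lem:views} to $Z_0\oplus M$ and $Z_1\oplus M$, with the indices of $M$ added to $X$. It shows that every $k$-view of $Z_1\oplus M$ at a $p$-tuple is a view of
\[
Z_0\oplus M\oplus Z_1(V\setminus X).
\]
This matrix lies in $\cC$, because $Z_0\in\cD$ and $Z_1(V\setminus X)$ is empty or belongs to $\mathcal R$. Hence $Z_1\oplus M\in\cC$ for all $M$, that is, $Z_1\in\cD$. So $L(j,N)$ holds with $N>jc$, contrary to Theorem \ref{thm:engine}.
\end{proof}

Combining Theorem \ref{thm:multi} with Lemma \ref{lem:mono} gives the following.

\begin{cor}\label{cor:multi}
Let $d=1$, and let $\cC$ be a monotone Schur-closed $p$-point local criterion. If the direct sum of $p$ copies of $A$ belongs to $\cC$, then $A\in\SDD\cup\SDD^T$.
\end{cor}

\begin{example}
Brauer's condition accepts $G_2$ and rejects $G_2\oplus G_2$. So for $p=2$ the number of copies in Corollary \ref{cor:multi} cannot be reduced.

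The class $\SDD_1$ contains every direct sum of matrices $G_w$. By Theorem \ref{thm:multi}, it is not contained in any Schur-closed $p$-point local criterion, for any $p$ and any radius.

The $\Sigma$-SDD matrices are those that become $\SDD$ when some of their columns are multiplied by a common positive number. They form a monotone Schur-closed criterion \cite{CKKS}, which contains all direct sums of copies of $G_2$. Hence no test on boundedly many neighbourhoods of bounded radius characterizes them.
\end{example}

\section{The Schur-closed local criteria for positive definiteness}\label{sec6}

A class of Hermitian matrices is not open among all matrices, so Theorem \ref{thm:main} does not apply to it. In this section all matrices and paths are Hermitian, and openness and locality are understood relative to the Hermitian matrices. We call a class \emph{increasing} if adding a positive semidefinite $d\times d$ matrix to a diagonal entry preserves membership.

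\begin{theorem}
Let $\cC$ be an increasing Schur-closed criterion consisting of positive definite matrices. Then either $\cC^0\subseteq\SDD_\nu$ for some norm $\nu$, or there is a positive integer $c$ with $\rad_\cC(n)\geq(n-c)/(2c)$ for all $n$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{thm:main}, with the same choice of $\cD$ and $\cE$. In \eqref{theta} we take $\Theta'=\Theta^*$, and we choose $\theta<1$ so that these matrices lie in $\cC$. Lemmas \ref{lem:sums}, \ref{lem:views} and \ref{lem:norm} hold with the same proofs. So if the first alternative fails, there is a row $\theta$-amplifier, of some length $m$, with Hermitian parts in $\cC$. Put $c=2m+2$. It remains to establish Lemmas \ref{lem:link} and \ref{lem:step} for Hermitian matrices.

For Lemma \ref{lem:link}, put $(E_hC)^*$ in the lower left corner of $Z[h;C;Q]$, and move $q_{0l}=q_{l0}^*$ together with $q_{l0}$. Operation (c) acts on $C$ and $Q$ by the same formulas as before. There are two new effects. First, the $(h,h)$ entry of $Z$ loses $C_\rho q_{\rho\rho}^{-1}C_\rho^*$. Second, when the entries are collected, $q_{00}$ loses $\Theta_l^*\Theta_l$. Both losses are positive semidefinite. We add them back immediately, which preserves $\cC$ because it is increasing. Steps 1 to 3 are then unchanged.

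For Lemma \ref{lem:step}, we use Lemma \ref{lem:link} twice, with $\cK$ and $\cK'$ as before. This attaches $z$ to $g$ by the entry $ux$, and $z'$ to $h$ by the entry $u'x$, for all $\|u\|,\|u'\|\le\varepsilon$. Here $\varepsilon$ is chosen as in that proof and does not depend on $Z$. Suppose that $g\ne h$. By $L(j+1,n+c)$, we may move the $(z,z')$ and $(z',z)$ entries from $0$ to $\theta x^*x$. Taking Schur complements at $z$ and $z'$ then adds
\[
\frac{\theta}{1-\theta^2}\,u(u')^*
\]
to the $(g,h)$ entry, and its adjoint to the $(h,g)$ entry. It also subtracts positive semidefinite matrices from the $(g,g)$ and $(h,h)$ entries, which we add back. So one scalar entry of an off-diagonal block, together with its conjugate, can be changed by any amount up to $\eta=\theta\varepsilon^2$.

For diagonal blocks, attach only $z$ and take the Schur complement at $z$. This subtracts $uu^*$ from the $(g,g)$ entry. To add a Hermitian matrix $\Delta$ with $\|\Delta\|\le\eta$ to this entry, we subtract $\|\Delta\|I$ in $d$ such steps and then add the positive semidefinite matrix $\Delta+\|\Delta\|I$.

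Subdivide the path $Z_t$ so that consecutive points differ by at most $\min\{\delta,\eta\}/d$ in $\|\cdot\|_{\max}$. Then the changes just described lead from each point to the next, and each of them starts from a matrix whose submatrix on $U$ lies in $\cK$. This proves Lemma \ref{lem:step}. The proofs of Theorems \ref{thm:engine} and \ref{thm:main} now apply without change.
\end{proof}

\begin{cor}
Let $d=1$, and let $\cC$ be an increasing Schur-closed local criterion of positive definite matrices that is closed under multiplication by positive numbers. Then every member of $\cC$ is strictly diagonally dominant.
\end{cor}

\begin{proof}
For $A\in\cC$, the path $(1-t)A+tI$ lies in $\cC$. Hence $\cC=\cC^0$.
\end{proof}

\end{document}
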